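\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Xs}{\mathbb{X}^{\xi}_{MPC}}
\newcommand{\Xh}{\mathbb{X}^{0}_{MPC}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title{\LARGE \bf Predictive Control Barrier Functions: A short proof of convergence to the maximal safe control invariant set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the safety recovery theorem of Huang, Wang, Margellos and Goulart for model predictive control (MPC) with soft, untightened state constraints. For continuous dynamics, compact polytopic constraints and a compact, safe, control invariant terminal set, every closed-loop trajectory with a feasible initial state converges to the maximal control invariant set of safe feasible states. The proof consists of one telescoping sum and one diagonal subsequence. It invokes neither an invariance principle nor continuity of the value function. It also gives convergence to the maximal such set that is invariant under the MPC feedback itself, provided that the closed-loop map is continuous or is replaced by the closure of its graph. We show by example that this proviso cannot be dropped, even when the optimal input sequence is unique.
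\end{abstract}

\section{Introduction}
A controller for a safety-critical system should keep safe states safe and bring unsafe states back. Control Barrier Functions (CBFs) certify such behaviour \cite{ames}, but they are hard to design under input constraints. Wabersich and Zeilinger \cite{wz} obtained a \emph{Predictive Control Barrier Function (PCBF)} as the value function of a soft-constrained MPC problem. Their scheme, like its robust extension \cite{dz}, tightens the constraints along the horizon in order to force a strict decrease.

Huang, Wang, Margellos and Goulart \cite{hwmg} removed the tightening. Their main result \cite[Theorem 1]{hwmg} states that every closed-loop trajectory with a feasible initial state converges to the maximal invariant set of safe feasible states. Its proof comes after six lemmas and draws on three outside results: recursive feasibility, a convergence lemma for perturbed monotone sequences, and the theorem that a bounded trajectory approaches an invariant limit set.

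The word ``invariant'' has two meanings in \cite{hwmg}. The maximal safe invariant set of its introduction is \emph{control} invariant, as in the summary in \cite[Section 1]{dz}. We prove this version with no additional assumption. The proof in \cite{hwmg} instead uses invariance \emph{under the MPC feedback}. However, the limit set theorem requires a continuous map \cite[Lemma 7]{mb} or a closed set-valued map \cite[Theorem C.1]{cmb}, whereas MPC feedback can be discontinuous \cite{grimm}. We show that the second version is false as it stands. We prove it for continuous closed-loop maps, and for arbitrary ones once the graph is closed.

In this work we take a limit of the tails of the trajectory, together with their optimal input sequences. The total constraint violation is finite, so the limit is a trajectory with no violation, and the limiting input sequences show that its states are feasible. This trajectory is itself the invariant set that is needed. No limit set theorem, no regularity of the value function and no topological lemma on the feasible set is required.

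The underlying ideas are classical. The shifted input sequence is standard in MPC \cite{mayne} and is also used in \cite{hwmg}. Limits of time shifts underlie LaSalle's principle \cite{lasalle}. Using an integrable output in place of a Lyapunov function is the idea of Byrnes and Martin \cite{bm}; see also \cite{sgt}. Closing the graph is the usual regularization of a discontinuous map \cite{kt}.

\textit{Contributions:}
\begin{itemize}
\item We give one short, self-contained argument for the control invariant version of the theorem and for the corrected closed-loop version.
\item We disprove the uncorrected closed-loop version, once with linear dynamics and once with unique minimizers.
\item We recover the stability and CBF theorems of \cite{hwmg} when the value function is continuous, and show that both can fail otherwise.
\end{itemize}

\textit{Outline:} Section II fixes the setting. Section III contains the proofs, with the main one in Section III-A. Section IV gives the counterexamples, on which no proof depends, and Section V concludes.

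\textit{Notation:} We keep the symbols of \cite{hwmg}. In particular, $|x|_A$ is the Euclidean distance from $x$ to a set $A$, and $x(k)$ \emph{converges to} $A$ if $|x(k)|_A\to0$. Continuity of a function is always relative to its domain.

\section{Preliminaries}

\subsection{Problem formulation}
As in \cite{hwmg}, the system is
\begin{equation}
x(k+1)=f(x(k),u(k)),\qquad u(k)\in\U,
\end{equation}
where $f:\mathbb{R}^n\times\mathbb{R}^m\to\mathbb{R}^n$ is continuous. The input set $\U$ and the safe set $\X=\{x:c(x)\le0\}$, with $c(x)=Hx-b$, are non-empty compact polytopes. Define the \emph{violation} and the relaxed constraint sets by
\begin{align*}
\ell(x)&:=\max\{0,c_1(x),\dots,c_{n_x}(x)\},\\
\X(\xi)&:=\{x:\ell(x)\le\xi\},\qquad \xi\ge0 .
\end{align*}
The function $\ell$ is continuous and vanishes exactly on $\X$. Each $\X(\xi)$ is compact: since $\X$ contains no ray, $\gamma:=\min_{\|d\|=1}\max_j(Hd)_j$ is positive, and $\ell(x)\ge\gamma\|x\|-\max_jb_j$.

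\subsection{Safety and invariant sets}
Let $\kappa:D\to\U$ be a feedback on a set $D\subseteq\mathbb{R}^n$. Its closed loop is
\begin{equation}\label{loop}
x(k+1)=g(x(k)),\qquad g(x):=f(x,\kappa(x)).
\end{equation}
We write $x\rightsquigarrow y$ if $(x,y)$ lies in the closure of the graph of $g$, that is, if $x_j\to x$ and $g(x_j)\to y$ for some points $x_j\in D$.

\begin{definition}[Invariant sets]
A set $S\subseteq D$ is
\begin{enumerate}
\item \emph{positively invariant} if $g(x)\in S$ for each $x\in S$;
\item \emph{weakly invariant} if each $x\in S$ has some $y\in S$ with $x\rightsquigarrow y$;
\item \emph{control invariant} if each $x\in S$ has some $u\in\U$ with $f(x,u)\in S$.
\end{enumerate}
\end{definition}

Each property is preserved by unions. Hence a set $\mathbf{R}\subseteq D$ has a maximal subset of each kind, denoted by $\M_\kappa$, $\M$ and $\M_c$, respectively. We always have $x\rightsquigarrow g(x)$. Conversely, if $x\rightsquigarrow y$, then $y=f(x,u)$ for any cluster point $u\in\U$ of $\kappa(x_j)$, and $y=g(x)$ if $g$ is continuous at $x$. Therefore
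\begin{equation}\label{incl}
\begin{gathered}
\M_\kappa\subseteq\M\subseteq\M_c,\\
\M_\kappa=\M\ \text{ if $g$ is continuous at every point of $\mathbf{R}$}.
\end{gathered}
\end{equation}

\section{Safe MPC}
Fix a horizon $N\ge1$, a compact terminal set $\X_f\subseteq\X$, and a map $\kappa_f:\X_f\to\U$ with $f(x,\kappa_f(x))\in\X_f$ for all $x\in\X_f$. A state $x$ and a \emph{plan} $\bu=(u_0,\dots,u_{N-1})\in\U^N$ determine the predictions $x_0=x$ and $x_{i+1}=f(x_i,u_i)$.

The safe MPC problem of \cite{hwmg} minimizes $\sum_{i<N}\xi_i$ over plans and slacks $\xi_i\ge0$, subject to $x_i\in\X(\xi_i)$ and $x_N\in\X_f$. The best slack is $\xi_i=\ell(x_i)$, so the problem is
\begin{equation}\label{mpc}
V^*(x)=\min_{\bu:\,(x,\bu)\in\mathcal{A}}\ \sum_{i=0}^{N-1}\ell(x_i),
\end{equation}
where
\[
\mathcal{A}:=\{(x,\bu)\in\mathbb{R}^n\times\U^N:\ x_N\in\X_f\}
\]
is the set of \emph{admissible} pairs. The predictions depend continuously on $(x,\bu)$, so the cost is continuous and $\mathcal{A}$ is closed. As $\U^N$ is compact, the minimum is attained whenever $x$ has an admissible plan.

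Let $\Xs$ be the set of such feasible states. Let $\Xh:=\{x\in\Xs:V^*(x)=0\}$ be the set of states that are feasible without slack. For each $x\in\Xs$ choose an optimal plan $\bu^*(x)$, breaking ties in any way, and put $\kappa(x):=u_0^*(x)$. From now on, $\M_\kappa$, $\M$ and $\M_c$ refer to this feedback, with
\[
D:=\Xs,\qquad \mathbf{R}:=\Xs\cap\X .
\]

\subsection{Convergence of the MPC formulation}

\begin{lemma}\label{shift}
If $x\in\Xs$, then $g(x)\in\Xs$ and
\begin{equation}\label{descent}
V^*(g(x))\le V^*(x)-\ell(x).
\end{equation}
\end{lemma}

\textit{Proof.} Let $x_0,\dots,x_N$ be the predictions under $\bu^*(x)$. Delete the first input of this plan and append $\kappa_f(x_N)$. The result is admissible at $x_1=g(x)$. Since $\ell(x_N)=0$, it costs $\sum_{i=1}^{N}\ell(x_i)=V^*(x)-\ell(x)$. \qed

\begin{theorem}\label{main}
For every $x(0)\in\Xs$, the trajectory of \eqref{loop} under $\kappa=u_0^*$ converges to $\M$, the maximal weakly invariant subset of $\Xs\cap\X$. In particular:
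\begin{itemize}
\item[(a)] it converges to the maximal control invariant subset $\M_c$;
\item[(b)] it converges to the maximal positively invariant subset $\M_\kappa$ if $g$ is continuous at every point of $\Xs\cap\X$.
\end{itemize}
\end{theorem}

\textit{Proof.} By Lemma \ref{shift} the trajectory is defined for all $k$. Summing \eqref{descent} and using $V^*\ge0$ gives
\[
\sum_{k=0}^{\infty}\ell(x(k))\le V^*(x(0)).
\]
Hence $\ell(x(k))\to0$, and the pairs $p(k):=(x(k),\bu^*(x(k)))$ all lie in the compact set $\X(V^*(x(0)))\times\U^N$.

Suppose that $|x(k_j)|_{\M}\ge\epsilon>0$ along some sequence $k_j\to\infty$. Passing to a diagonal subsequence, we may assume that $p(k_j+i)$ has a limit $(z_i,\mathbf{v}_i)$ as $j\to\infty$, for every $i\ge0$. Then
\begin{itemize}
\item $z_i\in\X$, because $\ell(z_i)=\lim_j\ell(x(k_j+i))=0$;
\item $z_i\in\Xs$, because $(z_i,\mathbf{v}_i)$ lies in the closed set $\mathcal{A}$;
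\item $z_i\rightsquigarrow z_{i+1}$, because $g(x(k_j+i))=x(k_j+i+1)$.
\end{itemize}
So $\{z_0,z_1,\dots\}$ is a weakly invariant subset of $\mathbf{R}$. Thus $x(k_j)\to z_0\in\M$, a contradiction. Statements (a) and (b) follow from \eqref{incl}. \qed

\medskip
\textbf{Remarks.} Trajectories that start in $\M_\kappa$ stay in $\X$ by definition, and $\Xh\subseteq\M_\kappa$ by \eqref{descent}. These are Theorem 2 and Lemma III.7 of \cite{hwmg}.

The proof also covers the two variants of the formulation mentioned in \cite{hwmg}. For vector slacks, take $\ell(x)=\|\max\{c(x),0\}\|$, with the maximum taken entrywise. If some state constraints are kept hard, add them to the definition of $\mathcal{A}$. This set remains closed, and the shifted plan remains admissible because $\X_f\subseteq\X$.

If $V^*$ is continuous, then $\mathbf{v}_i$ costs $\lim_jV^*(x(k_j+i))=V^*(z_i)$ and is therefore optimal. In that case the same proof gives convergence to the maximal subset of $\mathbf{R}$ that can be kept invariant by some choice of optimal inputs.

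\subsection{Stability of the MPC formulation}
Theorems 3 and 4 of \cite{hwmg} rely on continuity of $V^*$, which is asserted in \cite[Lemma III.2]{hwmg}. Section IV-B shows that continuity can fail, so here it is a hypothesis.

\begin{theorem}\label{stab}
Suppose that $V^*$ is continuous at every point of $\Xh$. Then $\Xh$ is stable: for each $\epsilon>0$ there is $\delta>0$ such that $x(0)\in\Xs$ and $|x(0)|_{\Xh}<\delta$ imply $|x(k)|_{\Xh}<\epsilon$ for all $k$.
\end{theorem}

\textit{Proof.} Any sequence $y_j\in\Xs$ with $V^*(y_j)\to0$ has a cluster point in $\Xh$. Indeed, the pairs $(y_j,\bu^*(y_j))$ are bounded because $\ell\le V^*$, and their cluster points are admissible pairs of cost zero. In particular, $\Xh$ is compact.

If stability fails, there are $\epsilon>0$, trajectories $x^j(\cdot)$ and times $k_j$ with $|x^j(0)|_{\Xh}\to0$ and $|x^j(k_j)|_{\Xh}\ge\epsilon$. We may assume that $x^j(0)$ converges to a point of $\Xh$. Then $V^*(x^j(k_j))\le V^*(x^j(0))\to0$ by \eqref{descent} and continuity. So $x^j(k_j)$ has a cluster point in $\Xh$, a contradiction. \qed

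\subsection{Predictive control barrier function (PCBF)}
We call a continuous function $h:D\to\mathbb{R}$ a \emph{discrete-time CBF} for $\{x\in D:h(x)\le0\}$ if each $x\in D$ has some $u\in\U$ with $f(x,u)\in D$ and $h(f(x,u))\le h(x)$. These are the conditions checked in \cite[Theorem 4]{hwmg}.

\begin{theorem}\label{cbf}
If $V^*$ is continuous, then it is a discrete-time CBF for $\Xh$ with domain $\Xs$.
\end{theorem}

\textit{Proof.} The function $V^*$ is non-negative with zero set $\Xh$, and $u=\kappa(x)$ is a suitable input by Lemma \ref{shift}. \qed

\section{Examples}
Both examples show that Theorem \ref{main}(b) fails without its continuity hypothesis. In each, the state is $x=(s,t)\in\mathbb{R}^2$, the horizon is $N=3$, and $\X$ is a box described by its four coordinate inequalities, with unit normals. Both satisfy all the assumptions of \cite{hwmg}, including that $\Xh$ has non-empty interior.

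\subsection{Linear Example}
Let $f((s,t),u)=(u,\,t-u)$, with $\kappa_f=0$ and
\[
\U=[0,2],\quad \X=[-2,0]\times[-2,2],\quad \X_f=[-2,0]^2 .
\]
One can think of $t$ as a debt, each repayment of which causes a violation of the same size. A plan is admissible exactly when $u_2=0$ and $t\le u_0+u_1\le t+2$. The second coordinates of $x_1$ and $x_2$ then lie in $[-2,2]$, so the plan costs $\ell(x)+u_0+u_1$. Thus $V^*(x)=\ell(x)+\max\{t,0\}$ is continuous, and for $0\le t\le2$ every $u_0\in[0,t]$ begins an optimal plan. Break these ties by
\[
\kappa(s,t)=\begin{cases}t,&0\le t\le1,\\ (t-1)/2,&1<t\le2.\end{cases}
\]
Every state of $\X$ with $t>0$ receives a positive input and leaves $\X$, so $\M_\kappa\subseteq\{t\le0\}$. The closed-loop trajectory $x(k)=(2^{-k},1+2^{-k})$ therefore stays at distance greater than $1$ from $\M_\kappa$.

\subsection{Nonlinear Example}
In this example all minimizers are unique, so no tie-break rule can help. We encode a directed graph in continuous dynamics; finite graphs are used for other MPC counterexamples in \cite{lean}. Let $E\subset\mathbb{R}^2$ be the compact set of pairs $(s,s')$ given by the following \emph{moves} $s\to s'$:
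\begin{align*}
&s\to s/2\ \text{ and }\ s\to3+2s, && s\in[0,1],\\
&s\to-1, && s\in[-2,-1]\cup[3,5],\\
&0\to2\ \text{ and }\ 2\to-2 .
\end{align*}
Take $\U=[-2,5]$, $\X=[-2,0]^2$, $\X_f=\{(-1,0)\}$, $\kappa_f=-1$, and the Lipschitz dynamics
\[
f((s,t),u)=\bigl(u,\ \max\{t,0\}+|(s,u)|_E\bigr).
\]
Once the second coordinate is positive, it stays positive. Hence a plan is admissible exactly when $t\le0$ and $s\to u_0\to u_1\to u_2=-1$ is a path of moves. The second coordinate is then zero after the first step, so the optimal plan does not depend on $t$. For $t=0$ and $s\in[0,1]$, the admissible paths and their costs are
\[
\begin{array}{ll}
s\to s/2\to3+s\to-1, & 3+5s/2,\\
s\to3+2s\to-1\to-1, & 3+3s,\\
0\to2\to-2\to-1\quad(s=0\text{ only}), & 2 .
\end{array}
\]
The first path is the unique optimum for $s>0$, and the third for $s=0$. From $s\in[-2,-1]\cup\{2\}\cup[3,5]$ there is exactly one admissible path, and from any other $s$ there is none.

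It follows that $\mathbf{R}=([-2,-1]\cup\{0\})\times[-2,0]$. On this set, $g(s,t)=(-1,0)$ for $s\le-1$, while $g(0,t)=(2,0)\notin\X$. Hence
\[
\M_\kappa=\Xh=[-2,-1]\times[-2,0].
\]
The closed-loop trajectory $x(k)=(2^{-k},0)$ stays at distance greater than $1$ from this set. Its limit does belong to $\M$, since $(0,0)\rightsquigarrow(0,0)$. Every feasible state whose closed-loop trajectory stays in $\X$ lies in $\M_\kappa$. So in this example no set satisfies both Theorem 1 and Theorem 2 of \cite{hwmg}.

The example also explains the hypotheses of Theorems \ref{stab} and \ref{cbf}. The value function is discontinuous, since $V^*(0,0)=2$ and $V^*(s,0)\to3$ as $s\downarrow0$. Now add the moves $s\to3$ for $s\in[-3,-2]$. This leaves $\Xh$ unchanged. For $0<\delta\le1$, the state $(-2-\delta,0)$ becomes feasible and is sent to $(3,0)$, so $\Xh$ is not stable.

\section{Conclusion}
Convergence of the untightened safe MPC scheme of \cite{hwmg} rests on two facts: the total violation is finite, and limits of admissible plans are admissible. Under the original assumptions, these give convergence to the maximal control invariant set of safe feasible states, and indeed to its maximal weakly invariant subset. When the closed-loop map is continuous, that subset is invariant under the feedback itself. Without continuity, a trajectory can stay away from every safe set that the feedback keeps invariant.

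\end{document}
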